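# On the disappearance of oscillations in distributed resource allocation under proportional adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding and Lestas showed that gradient dynamics can oscillate permanently in a market where consumers with increasing, strictly concave utilities buy one commodity from several suppliers. We prove that this cannot happen when each demand is adjusted in proportion to its size. For every such network and all positive gains, every solution with positive initial demands converges to an optimum, even when the linearisation has undamped modes. The same holds when initially positive prices are also adjusted proportionally. With additive price updates, the result extends to networks in which a link uses several resources, as in multipath routing. This extension assumes that each consumer uses a single gain, and that either the resource coefficients and gain ratios are rational or the optimum is non-degenerate. An explicit periodic solution shows that the single gain assumption cannot be omitted.

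## 1 Introduction

The gradient method of Arrow, Hurwicz and Uzawa [1] allocates resources using local information only. Demands respond to the difference between marginal utility and price, and prices respond to excess demand. The method converges when the objective is strictly concave [1,2,3], a property that is lost once a consumer can obtain the same good in two ways. Holding and Lestas [5] determined what then happens in a network of consumers and suppliers. Solutions approach explicit sinusoids, along which consumers move their purchases back and forth between suppliers while keeping their totals fixed.

Known guarantees without strict concavity either check that there are no undamped linear modes [5,6] or add damping. The latter can be done with penalties or transformed constraints [1,3], auxiliary variables [5,6], or phase lead compensators [15].

In [5] a given price advantage changes a large order and a small order by the same amount. It is equally natural for it to change them by the same percentage. We ask whether the oscillations survive this change of convention.

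There are good reasons to expect that they do. The linearisation at a positive equilibrium is again a system of the type studied in [5], and the natural Lyapunov function still decreases only through the consumers' totals. Moreover, in zero-sum games with an interior equilibrium, recurrence persists when additive updates are replaced by multiplicative ones [10].

Earlier work does not decide the question. Kelly and Voice [7] use proportional gains with prices that are functions of the current load, which relaxes the optimisation problem. Peng, Walid, Hwang and Low [12, Theorem 3.3] allow demand dependent gains and dynamic prices, but require a strict monotonicity condition that fails here. The closest result we know is that of Korytowski and Smith [8, Theorem 5.1], for an ecological model resembling a market with one consumer. They show that a solution either converges or approaches a family of uncoupled oscillators with a constant weighted sum. Their theorem does not exclude the second possibility.

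Our first result is that proportional adjustment removes the oscillations from every network of the type considered in [5], for all gains and positive initial demands. No variable, penalty or message is added. We then allow links that use several resources, assuming one gain per consumer together with a rationality or non-degeneracy condition. Finally we treat proportional prices in the networks of [5], and thereby exclude the second possibility in [8].

The Lyapunov function we use is standard [8,12]. The new step is to show that a conservative system cannot oscillate while the consumers' totals remain constant. This resembles Saari's problem in celestial mechanics, for which generic results are known [13], but here it must be settled for the given parameters. We do so by studying the singularities that an oscillation would have in complex time.

The remaining sections are arranged as follows.

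- Section 2 collects the standard results that are used, and section 3 describes the model.
- Section 4 states the convergence theorem for the networks of [5].
- Section 5 covers general networks and proportional prices.
- Section 6 gives examples that delimit the results, and section 7 concludes.
- The proofs are in appendix A, except those for proportional prices, which are in appendix B.

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm. The transpose $x^T$ involves no complex conjugation. The imaginary unit is $\mathrm i$, and $S_\sigma=\{t\in\mathbb C:|\operatorname{Im}t|<\sigma\}$ for $0<\sigma\le\infty$. The letter $C$ denotes a constant that may change from line to line.

### 2.2 Differential equations

A Lipschitz vector field projected onto the non-negative orthant has a unique absolutely continuous forward solution from each point, and this depends continuously on the point [11]. We apply this on compact sets near which the field is Lipschitz.

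For a polynomial vector field on $\mathbb C^N$ we use two standard facts. Solutions that start in a bounded set are holomorphic and uniformly bounded on a common disc of complex times. Also, if a solution is holomorphic near a closed disc centred at $0$, then so are those with nearby initial conditions, with a uniform bound. In particular, the radius of convergence at $0$ is lower semicontinuous in the initial condition.

### 2.3 Resolution of singularities

The following result is needed only for Theorem 7(a).

**Theorem 1 (Hironaka [4]).** *Let $Z$ be an irreducible algebraic subvariety of $(\mathbb C\setminus\{0\})^m$. There are a compact complex manifold $X$, a normal crossings divisor $D\subset X$, and a surjective holomorphic map $w:X\setminus D\to Z$ whose components are meromorphic on $X$.*

Thus each point of $X$ has local coordinates $u_1,\dots,u_d$ in which

$$w_j=u_1^{\mu_{1j}}\cdots u_d^{\mu_{dj}}e^{h_j(u)},\qquad \mu_1,\dots,\mu_d\in\mathbb Z^m,\quad h\text{ holomorphic}.\tag{1}$$

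## 3 Economic network

There are $n$ consumers, $m$ suppliers with supplies $Y>0$, and $L$ links carrying demands $z_l$. Each link belongs to one consumer, and each consumer has at least one link. We put $H_{il}=1$ if link $l$ belongs to consumer $i$, and $H_{il}=0$ otherwise. One unit on link $l$ uses $A_{jl}\ge0$ units from supplier $j$. The matrix $A$ has no zero row or column.

**Definition 2.** The network is an *economic network* if each column of $A$ is a standard basis vector. We then write $l\sim j$ when $A_{jl}=1$.

These are the networks of [5]. Multipath routing corresponds to general matrices $A$ with entries in $\{0,1\}$. The allocation problem is

$$\max\Big\{\sum_iU_i\big((Hz)_i\big):\ z\ge0,\ Az\le Y\Big\}.\tag{2}$$

Throughout, each $U_i\in C^2(0,\infty)$ is strictly increasing and strictly concave, and either extends to a $C^2$ function on $[0,\infty)$ or has $U_i'(0+)=\infty$. We set $U_i(0)=U_i(0+)$ and $U'(x)=(U_i'(x_i))_i$.

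An optimum $\bar z$ exists, and the vector of totals $\bar x=H\bar z$ is the same for all optima. It has $\bar x_i>0$ if $U_i'(0+)=\infty$. As the constraints are linear, Lagrange multipliers exist. The saddle points of the Lagrangian are the pairs $(\bar z,\bar p)\ge0$ with

$$r:=A^T\bar p-H^TU'(H\bar z)\ge0,\qquad s:=Y-A\bar z\ge0,\qquad r^T\bar z=s^T\bar p=0.\tag{3}$$

Replacing $\bar z$ by any other optimum gives another saddle point.

For positive gains $k'_l$ and $k_j$, with $K=\operatorname{diag}(k_j)$, we study

$$\dot z_l=k'_l\,z_l^{\alpha_l}\big(H^TU'(Hz)-A^Tp\big)_l,\qquad \dot p=M_pK(Az-Y).\tag{4}$$

Here $M_p$ replaces component $j$ by zero when that component is negative and $p_j=0$. We assume that

$$1\le\alpha_l\le2\text{ for all }l,\text{ and some optimum has }\bar z_l>0\text{ for all }l\text{ with }\alpha_l=2.\tag{5}$$

**Remark 3.** Proportional adjustment is the case $\alpha_l=1$, for which (5) always holds. The dynamics of [5] have $\alpha_l=0$, with the demands projected as well. Both use the same local information.

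## 4 Asymptotic behaviour

The following is the main result for economic networks. It is proved in appendix A.

**Theorem 4.** *Consider an economic network with arbitrary positive gains, and let (5) hold. Then every solution of (4) with $z(0)>0$ and $p(0)\ge0$ converges to a saddle point.*

**Remark 5.** The optimum need not be unique, and no strict complementarity is assumed. Positive initial demands are needed because a link with zero demand keeps zero demand.

**Remark 6.** Take $\alpha_l=2$, $k'_l=1/2$ and $U_i(x)=-2/(\tau_i^2x)$. Then (4) is the fluid model of Coupled multipath TCP in [12], with round trip time $\tau_i$ on all routes of user $i$. This algorithm is outside the stability theorem of [12]. Theorem 4 gives its convergence when each route meets one capacity constraint and some optimum is strictly positive.

## 5 Extensions

### 5.1 Links that use several resources

In an economic network the limiting dynamics split into one oscillator per supplier. For general $A$ they form a coupled Hamiltonian system with an exponential potential, a generalised Toda lattice, and a different argument is required.

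**Theorem 7.** *Let $\alpha_l=1$ for all $l$, and let $k'_l$ depend only on the consumer to which $l$ belongs. The price gains are arbitrary. Assume one of the following.*

*(a) The entries of $A$ and the ratios $k'_l/k'_{l'}$ are rational.*

*(b) Some saddle point is non-degenerate, in the sense that only $\xi=0$ satisfies*

$$H\xi=0,\qquad (A\xi)_j=0\text{ whenever }\bar p_j>0,\qquad \xi_l=0\text{ whenever }r_l>0.$$

*Then every solution of (4) with $z(0)>0$ and $p(0)\ge0$ converges to a saddle point.*

**Remark 8.** Part (a) covers every multipath routing network in which all routes use the same gain, with no condition on the topology or the set of optima. Condition (b) holds if the optimum is unique and $\bar z+r>0$, $\bar p+s>0$, since $\bar z\pm\epsilon\xi$ is then optimal for small $\epsilon$.

### 5.2 Proportional prices

Suppose now that the suppliers also adjust proportionally:

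$$\dot z_l=k'_lz_l\big(H^TU'(Hz)-A^Tp\big)_l,\qquad \dot p_j=k_jp_j(Az-Y)_j.\tag{6}$$

**Theorem 9.** *For an economic network with arbitrary positive gains, every solution of (6) with $z(0)>0$ and $p(0)>0$ converges to a saddle point.*

The proof, in appendix B, also settles the alternative in [8, Theorem 5.1].

**Corollary 10.** *Consider the one-to-one phage–bacteria model*

$$\dot B_i=B_i\Big(\rho_i-\sum_ja_jB_j-P_i\Big),\qquad \dot P_i=n_iP_i(e_iB_i-1),$$

*with positive parameters and any finite number of strains. If it has a strictly positive equilibrium, then every strictly positive solution converges to it.*

## 6 Examples

Take an economic network with one consumer and one link to each of two suppliers. Let all supplies and gains be $1$, and let $U(x)=3\log(1+x)$. The additive dynamics have the solutions

$$z=(1+a\cos t,\ 1-a\cos t),\qquad p=(1+a\sin t,\ 1-a\sin t),\qquad |a|<1.$$

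The proportional dynamics have the same linearisation at the saddle point, with $\pm\mathrm i$ among its eigenvalues. They converge by Theorem 4, although the saddle point is not exponentially stable.

The next two examples are constructed in appendix A.2. The first shows that the freedom in the gains in Theorem 4 does not extend to all non-negative matrices $A$.

**Proposition 11.** *There is a network with one consumer, six suppliers, ten links, a rational matrix $A\ge0$ and link gains in $\{1,11\}$, for which (4) with $\alpha_l=1$ has a positive non-constant periodic solution.*

The second shows that Theorem 4 depends on the exact form of the adjustment rule. It is not enough, for example, that the gain increases with the demand.

**Proposition 12.** *Let $\epsilon>0$ and $N\ge1$. There is a smooth function $\kappa$, equal to the identity outside $[1/2,2]$ and within $\epsilon$ of it in $C^N$, with the following property. If $z_l^{\alpha_l}$ is replaced by $\kappa(z_l)$ in (4), then some economic network with one consumer and unit supplies and gains has a positive non-constant periodic solution.*

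## 7 Conclusions

The permanent oscillations found in [5] do not occur when positive demands are adjusted proportionally, even where the linearised system is undamped. Under the hypotheses of Theorem 7 the same is true in multipath routing.

We have not obtained rates of convergence or treated exponents $0<\alpha_l<1$. We also do not know whether Theorem 7 holds when both (a) and (b) fail, or whether the matrix in Proposition 11 can be chosen with entries in $\{0,1\}$.

## Appendix A

### A.1 Proof of Theorems 4 and 7

The proof has four steps.

- Step 1 reduces the motion on the $\omega$-limit set to a smooth conservative system with constant consumer totals.
- Step 2 shows that such a motion is stationary in an economic network.
- Step 3 shows the same under the hypotheses of Theorem 7.
- Step 4 deduces convergence to a single saddle point.

**Step 1.** Fix a saddle point with $\bar z$ as in (5). In the case of Theorem 7(b), take the one provided there. Define

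$$W(z,p)=\sum_l\frac1{k'_l}\int_{\bar z_l}^{z_l}\frac{u-\bar z_l}{u^{\alpha_l}}\,du+\sum_j\frac{(p_j-\bar p_j)^2}{2k_j}\tag{A.1}$$

on the set $\mathcal D$ of pairs $(z,p)$ with $p\in\mathbb R^m$, $z\ge0$, and $z_l>0$ whenever $\bar z_l>0$.

If $\bar z_l>0$, the $l$th integral tends to infinity as $z_l\to0$ or $z_l\to\infty$, because $1\le\alpha_l\le2$. If $\bar z_l=0$, it equals $z_l^{2-\alpha_l}/(2-\alpha_l)$. Hence $W$ is continuous, vanishes only at its centre $(\bar z,\bar p)$, and has compact sublevel sets in $\mathcal D$. The unprojected vector field is locally Lipschitz on $\mathcal D$, and along a solution each $z_l$ is either positive or identically zero.

Write $\dot p=K(Az-Y+\eta)$, where $\eta\ge0$ and $\eta^Tp=0$. Using $r^T\bar z=s^T\bar p=0$, we obtain for almost all $t$

$$\dot W=(Hz-\bar x)^T\big(U'(Hz)-U'(\bar x)\big)-r^Tz-s^Tp-\bar p^T\eta.\tag{A.2}$$

All four terms are non-positive. A solution with $z(0)>0$ therefore exists for all $t\ge0$, and its $\omega$-limit set $\Omega\subset\mathcal D$ is non-empty, compact and positively invariant. Since $W$ is constant on $\Omega$, solutions in $\Omega$ satisfy

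$$Hz=\bar x,\qquad r^Tz=s^Tp=0,\qquad \bar p^T\eta=0\text{ almost everywhere}.\tag{A.3}$$

Let $J$ be any set with $\{j:\bar p_j>0\}\subseteq J\subseteq\{j:s_j=0\}$. Delete the suppliers outside $J$ and the links with $r_l>0$, keeping the same notation for what remains. Then $A\bar z=Y$. With $q=p-\bar p$ unrestricted in sign, consider

$$\dot z_l=-k'_lz_l^{\alpha_l}(A^Tq)_l,\qquad \dot q=K(Az-Y).\tag{A.4}$$

This system conserves $W$. Its solutions in $\mathcal D$ are therefore defined and analytic on $\mathbb R$, and stay in compact subsets of $\mathcal D$.

**Definition 13.** A *limiting solution* is a solution of (A.4) in $\mathcal D$, for some such $J$, with $Hz\equiv\bar x$.

**Lemma 14.** *If all limiting solutions are constant, then $\Omega$ consists of equilibria of (4).*

**Proof.** Take a solution in $\Omega$ and $\epsilon>0$. Choose a time in $(0,\epsilon)$ at which the number of positive prices is largest. On an interval around that time the set $J'$ of positive prices is constant. Put $J=J'\cup\{j:\bar p_j>0\}$.

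By (3) and (A.3), on this interval $s_j=0$ and $\eta_j=0$ almost everywhere for $j\in J$, and all deleted coordinates vanish. The remaining coordinates solve (A.4). Their continuation as a solution of (A.4) has $Hz\equiv\bar x$ by analyticity, so it is constant. By uniqueness the solution of (4) is constant for $t\ge\epsilon$, and $\epsilon$ was arbitrary. ∎

For a limiting solution we write $\theta(t)=-\int_0^tq$, so that

$$\ddot\theta=K(Y-Az).\tag{A.5}$$

**Step 2.** Consider a limiting solution in an economic network, and discard the links with $z_l\equiv0$. Since $U'_i>0$, (3) gives $\bar p>0$. Thus $J$ contains all suppliers, and each has a link with $\bar z_l>0$.

For $l\sim j$, integration of (A.4) gives $z_l=g_l(\theta_j)$, where

$$g_l(u)=c_le^{k'_lu}\quad(\alpha_l=1),\qquad g_l(u)=c_l(b_l-u)^{-1/(\alpha_l-1)}\quad(\alpha_l>1),$$

with constants $c_l,b_l>0$. Put $b_l=\infty$ when $\alpha_l=1$. The function $G_j=\sum_{l\sim j}g_l$ is holomorphic on the half-plane $\operatorname{Re}u<\beta_j:=\min_{l\sim j}b_l$, where

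$$|G_j(u)|\le G_j(\operatorname{Re}u).\tag{A.6}$$

On $(-\infty,\beta_j)$ it increases strictly from $0$ to $\infty$.

Equation (A.5) reads $\ddot\theta_j=-f_j(\theta_j)$ with $f_j=k_j(G_j-Y_j)$. Since $f_j$ is strictly increasing and $\theta_j$ stays in a compact subset of $(-\infty,\beta_j)$, each $\theta_j$ is constant or periodic. For real $x$, the continuation $\zeta_j(y)=\theta_j(x+\mathrm iy)$ solves

$$\zeta_j''=f_j(\zeta_j),\qquad\zeta_j(0)=\theta_j(x),\qquad\zeta_j'(0)=\mathrm i\dot\theta_j(x).\tag{A.7}$$

**Lemma 15.** *Let $\theta_j$ be non-constant, with maximum $M$. There is $\sigma_j\in(0,\infty)$ such that, for every real $x$, the solution of (A.7) exists on $[0,\sigma_j)$ and the following hold.*

*(i) If $\theta_j(x)=M$, then $\zeta_j$ is real and $G_j(\zeta_j(y))\to+\infty$ as $y\uparrow\sigma_j$.*

*(ii) If $\theta_j(x)<M$, then $G_j(\zeta_j)$ is bounded on $[0,\sigma_j)$.*

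**Proof.** We drop the index $j$. As $\theta$ is non-constant, $f(M)>0$. In case (i), $\zeta$ is the real solution $w$ of $w''=f(w)$ with $w(0)=M$ and $w'(0)=0$. It increases to $\beta$ in time

$$\sigma=\int_M^\beta\Big(2\int_M^uf\Big)^{-1/2}du.$$

This is finite, since either $\beta<\infty$ or $f$ grows exponentially.

In case (ii), put $v=\operatorname{Re}\zeta$. Then $v(0)<M$, $v'(0)=0$, and $v''\le f(v)$ by (A.6). We use the following comparison. Suppose $\tilde w''=f(\tilde w)$, and that $\tilde w>v$ and $\tilde w'\ge v'$ at some point. Then $\tilde w>v$ and $\tilde w'>v'$ at all later points where both exist, because $(\tilde w-v)''>0$ as long as $\tilde w>v$.

Taking $\tilde w=w$ gives both strict inequalities at a small $y_0>0$. They remain true at $y_0$ for $\tilde w=w(\cdot-\epsilon)$, if $\epsilon>0$ is small enough. A second comparison gives

$$v(y)\le w(\sigma-\epsilon)<\beta$$

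for $y_0\le y<\sigma$, as long as $\zeta$ exists. By (A.6), $G(\zeta)$ and $\zeta''$ are bounded there. Hence $\zeta$ exists on all of $[0,\sigma)$ and (ii) holds. ∎

**Proposition 16.** *In an economic network every limiting solution is constant.*

**Proof.** Otherwise some $\theta_j$ is non-constant. Among such suppliers choose one with the least $\sigma_j$, call this value $\sigma$, and let $x$ be a time at which its $\theta_j$ is maximal. Summing the equations $Hz=\bar x$ gives

$$\sum_jG_j(\zeta_j(y))=\sum_i\bar x_i$$

for small $y$, and by analyticity on $[0,\sigma)$. By Lemma 15 each term on the left is either bounded or positive, and one tends to $+\infty$. This is a contradiction. ∎

**Step 3.** We now assume the hypotheses of Theorem 7. A limiting solution has the form

$$z_l=c_l\exp\big(k'_l(A^T\theta)_l\big),\qquad c_l=z_l(0)\ge0.\tag{A.8}$$

The constancy of the totals enters through the following inequality.

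**Lemma 17.** *Fix $c\ge0$. For all $\theta\in\mathbb C^J$ such that the vector $z$ in (A.8) satisfies $Hz=\bar x$,*

$$\big|(Az)^T\operatorname{Re}\theta\big|\le C(1+|Az|).\tag{A.9}$$

**Proof.** As each consumer uses one gain, $Hz=\bar x$ implies that $\sum_lz_l/k'_l$ equals a fixed number $V_0$.

Suppose (b) holds. Then $z\mapsto(Hz,Az)$ is injective on the reduced network, so $M:=1+|z|\le C(1+|Az|)$. Summing over the links with $c_l>0$,

$$(Az)^T\operatorname{Re}\theta=\sum_l\frac{z_l}{k'_l}\log\frac{|z_l|}{c_l}=\sum_l\frac{z_l}{k'_l}\log\frac{|z_l|}{c_lM}+V_0\log M.$$

This is $O(M)$, since $u\log u$ is bounded on $(0,1]$.

Suppose (a) holds. Choose $\kappa>0$ with all $k'_lA_{jl}\in\kappa\mathbb Z$, and put $w_j=e^{\kappa\theta_j}$. Then $f=\sum_lz_l/k'_l-V_0$ is a polynomial in $w$, and $\Gamma:=(w_j\partial_jf)_j=Az/\kappa$. Writing $\log|w|=(\log|w_j|)_j$, it suffices to prove

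$$\big|\Gamma^T\log|w|\big|\le C|\Gamma|\quad\text{on }\{f=0\}\cap(\mathbb C\setminus\{0\})^J.\tag{A.10}$$

(The direction of $\Gamma$ is the logarithmic Gauss map; see e.g. [9].) This is trivial if $f$ is constant. Otherwise apply Theorem 1 to each irreducible component, and work in a relatively compact part of a chart (1). Applying $u_a\partial/\partial u_a$ to the identity $f(w(u))=0$ gives

$$\Gamma^T(\mu_a+u_a\partial_ah)=0,\qquad\text{so}\qquad|\Gamma^T\mu_a|\le C|u_a||\Gamma|.$$

Since $\log|w|=\sum_a\mu_a\log|u_a|+\operatorname{Re}h$ and $|u_a|\log|u_a|$ is bounded, (A.10) holds there. Finitely many such sets cover $X$. ∎

The next lemma is a rescaling argument in the spirit of Zalcman [16].

**Lemma 18.** *Let $h:S_\sigma\to\mathbb C^N$ be holomorphic, non-constant, real on $\mathbb R$, and bounded on every narrower strip. Then at least one of the following holds.*

*(i) $\sigma<\infty$ and $|h(t)|\le C/(\sigma-|\operatorname{Im}t|)$.*

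*(ii) There are $t_\nu\in S_\sigma$ and $N_\nu,\delta_\nu>0$, with $\delta_\nu\to\delta<\infty$ and $N_\nu\delta_\nu\to\infty$, such that $h(t_\nu+\delta_\nu\tau)/N_\nu$ converges to a bounded non-constant function of $\tau$, locally uniformly on an open horizontal strip containing $0$.*

**Proof.** Let $P(y)=\sup_{x\in\mathbb R}|h(x+\mathrm iy)|$. This function is even by reflection and log-convex by the three lines theorem. It is therefore continuous and non-decreasing on $[0,\sigma)$. If it is bounded, Liouville's theorem gives $\sigma<\infty$, and (i) holds.

Otherwise, for large integers $\nu$, define $y_\nu>0$ by $P(y_\nu)=N_\nu:=2^\nu$, and put $\delta_\nu=y_{\nu+1}-y_\nu$. Then $y_\nu\uparrow\sigma$, and $\delta_\nu$ is non-increasing by log-convexity. If $N_\nu\delta_\nu\le B$ for all $\nu$, then $\sigma-y_\nu\le2B/N_\nu$. Hence $P(y)\le4B/(\sigma-y)$ on each $[y_\nu,y_{\nu+1}]$, which gives (i).

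If $N_\nu\delta_\nu$ is unbounded, keep the indices at which it exceeds all its previous values. For these, $\lambda_\nu=\delta_{\nu-1}/\delta_\nu$ lies in $[1,2]$, and we may assume $\lambda_\nu\to\lambda$. Choose $t_\nu$ with $\operatorname{Im}t_\nu=y_\nu$ and $|h(t_\nu)|\ge\frac34N_\nu$.

The rescaled function has norm at most $2$ for $-\lambda_\nu-1\le\operatorname{Im}\tau\le1$. Its norm is at least $3/4$ at $0$ and at most $1/2$ at $-\mathrm i\lambda_\nu$. Montel's theorem now gives (ii), along a subsequence, on $-\lambda-1<\operatorname{Im}\tau<1$. ∎

**Proposition 19.** *Under the hypotheses of Theorem 7 every limiting solution is constant.*

**Proof.** Suppose one is not, and let $\mathcal N$ be the closure of its orbit. This set is compact and invariant, and all solutions in it are limiting solutions. System (A.4) is now polynomial, so by section 2.2 the radius of convergence attains a minimum $\sigma\in(0,\infty]$ on $\mathcal N$. By invariance and compactness, every solution in $\mathcal N$ extends to $S_\sigma$ and is bounded on narrower strips.

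Choose a non-constant solution in $\mathcal N$ whose radius of convergence at $0$ equals $\sigma$. Its component $q$ is non-constant, since otherwise each $z_l$ would be a bounded real exponential on $\mathbb R$, and so constant. The identities (A.5), (A.8) and $Hz=\bar x$ extend to $S_\sigma$, so (A.9) holds there. We apply Lemma 18 to $h=\dot\theta$ and exclude both alternatives.

*Alternative (ii).* The functions

$$\phi_\nu(\tau)=\frac{\theta(t_\nu+\delta_\nu\tau)-\theta(t_\nu)}{N_\nu\delta_\nu}$$

converge locally uniformly to a holomorphic $\phi$ with $\phi''\not\equiv0$. Since $\delta_\nu/N_\nu\to0$, (A.5) gives

$$F_\nu(\tau):=\frac{\delta_\nu}{N_\nu}Az(t_\nu+\delta_\nu\tau)\longrightarrow-K^{-1}\phi''(\tau).$$

By (A.9),

$$\Big|F_\nu^T\frac{\operatorname{Re}\theta(t_\nu)}{N_\nu\delta_\nu}+F_\nu^T\operatorname{Re}\phi_\nu\Big|\le\frac{C(\delta_\nu/N_\nu+|F_\nu|)}{N_\nu\delta_\nu}\longrightarrow0$$

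locally uniformly. The first term on the left is holomorphic in $\tau$. Hence $(\phi'')^TK^{-1}\operatorname{Re}\phi$ is a locally uniform limit of holomorphic functions, and is itself holomorphic. Applying $\partial/\partial\bar\tau$ twice gives $(\phi'')^TK^{-1}\overline{\phi''}=0$. Thus $\phi''\equiv0$, a contradiction.

*Alternative (i).* For $0\le y<\sigma$ put $d=\sigma-y$ and $R(y)=\operatorname{Re}\theta(\mathrm iy)$. We have $|\dot\theta(\mathrm iy)|\le C/d$, so $|R|+|R'|\le C/d$. Cauchy's estimate and (A.5) give $|Az(\mathrm iy)|\le C/d^2$. The function $\rho=\frac12R^TK^{-1}R$ has $\rho(0)=\rho'(0)=0$, and by (A.5) and (A.9),

$$\rho''=(R')^TK^{-1}R'+\operatorname{Re}\big((Az)^TR\big)-Y^TR\le C/d^2.$$

Integrating twice yields $|R|^2\le C\log(\sigma/d)$. By (A.8),

$$|z(\mathrm iy)|\le C\exp\Big(C\sqrt{\log(\sigma/d)}\Big)\le Cd^{-1/2}.$$

This bound is integrable in $y$. By (A.5), $q$ and $\theta$ are bounded on the segment $[0,\mathrm i\sigma)$, and hence so is $z$. The solution therefore extends holomorphically across $\mathrm i\sigma$, and by reflection across $-\mathrm i\sigma$. All other points of the circle $|t|=\sigma$ lie in $S_\sigma$. The radius of convergence thus exceeds $\sigma$, a contradiction. ∎

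**Step 4.** By Lemma 14 and Propositions 16 and 19, in both theorems $\Omega$ consists of equilibria. We return to the full network. Each $(\hat z,\hat p)\in\Omega$ has $A\hat z\le Y$ and $H\hat z=\bar x$, so $\hat z$ is optimal. Also $\hat z_l>0$ whenever $\bar z_l>0$, so $\hat z$ can be used as a centre in (A.1).

We first show that $z(t)$ converges. Let $z^1,z^2$ be the demands at two points of $\Omega$, and let $W_1,W_2$ be (A.1) centred at the saddle points $(z^1,\bar p)$, $(z^2,\bar p)$. Both are non-increasing along the solution, so both are constant on $\Omega$. The difference $W_1-W_2$ depends only on $z$. If $z^1\ne z^2$, it is negative at $z^1$ and positive at $z^2$, which is impossible. Hence $z(t)\to\hat z$.

Fix $(\hat z,\hat p)\in\Omega$. Define $\hat r,\hat s$ as in (3), and let $\hat W$ be (A.1) centred at this point. As the point is an equilibrium, all conditions in (3) hold except possibly $\hat r\ge0$. The computation leading to (A.2) gives

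$$\frac{d\hat W}{dt}\le\sum_{l\in I}|\hat r_l|z_l,\qquad I=\{l:\hat r_l<0\}.\tag{A.11}$$

We claim that $I$ is empty. In an economic network each supplier has a link with $\bar z_l>0$ and $\hat z_l>0$. This forces $\hat p=\bar p$, and the claim follows.

In the setting of Theorem 7, put $\Sigma=2\sum_{l\in I}z_l/k'_l$. Then $\Sigma(t)\to0$, because $\hat z_l=0$ for $l\in I$. Choose $\epsilon>0$ so small that $\dot z_l\ge\frac12k'_l|\hat r_l|z_l$ for $l\in I$ whenever $\hat W\le\epsilon$. In this region $\hat W-\Sigma$ is non-increasing, by (A.11).

Take $t_0$ with $\hat W(t_0)<\epsilon/2$ and $\Sigma(t)<\epsilon/2$ for all $t\ge t_0$. Then $\hat W$ never reaches $\epsilon$ after $t_0$. If $I$ were non-empty, $\Sigma$ would be positive and increasing from then on, contradicting $\Sigma(t)\to0$.

Thus $(\hat z,\hat p)$ is a saddle point. The function $\hat W$ is non-increasing along the solution and tends to zero along a sequence of times, so the solution converges to $(\hat z,\hat p)$. This proves Theorems 4 and 7. ∎

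### A.2 Construction of the examples

**Proof of Proposition 11.** The example is built from a travelling wave of the periodic Toda lattice [14] with four particles, but can be checked directly. Put $X=1+\cosh u$ and $Z=1+\cosh v$. The system

$$\dot u=\tanh(v/2),\qquad\dot v=-\tanh(u/2)$$

conserves $XZ$. Take its periodic orbit $XZ=5$, and let $\theta=(u,v,\log X)$. Differentiation gives $|\dot\theta_j|<1$ and

$$\ddot\theta=-\tfrac15(\sinh u,\ \sinh v,\ X-Z).$$

For each $a\in\{-2,\dots,2\}$ introduce two links, with demands and associated vectors

$$z_{a,1}=c_ae^{au}/X,\quad b_{a,1}=(a,0,-1),\qquad z_{a,2}=c_ae^{av}/Z,\quad b_{a,2}=(0,a,1),$$

where $c_0=66$, $c_{\pm1}=44$ and $c_{\pm2}=1$. Then $\dot z_l=z_lb_l^T\dot\theta$. Let the link gain be $11$ if $|a|=1$, and $1$ otherwise. Using $2\cosh2u=4X^2-8X+2$ and $1/X=Z/5$,

$$\sum_az_{a,1}=80+4X-4Z,\qquad\sum_a\frac{z_{a,1}}{k'_{a,1}}=4X+12Z,\qquad\sum_a\frac{az_{a,1}}{k'_{a,1}}=8\sinh u.$$

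The second family satisfies the same identities with $u$ and $v$ exchanged. Hence

$$\sum_lz_l=160,\qquad\sum_l\frac{b_lz_l}{k'_l}=-40\,\ddot\theta.$$

Introduce suppliers $(j,\pm)$ for $j=1,2,3$, each with supply $320$ and gain $1/80$, and set

$$A_{(j,\pm),l}=2\pm(b_l)_j/k'_l\ge0,\qquad p_{(j,\pm)}=1\mp\dot\theta_j/2>0.$$

Then $(Az-Y)_{(j,\pm)}=\mp40\ddot\theta_j$, which gives the price equations in (4). Also $(A^Tp)_l=12-b_l^T\dot\theta/k'_l$. With $U(x)=1920\log x$ we have $U'(160)=12$, which gives the demand equations. ∎

**Proof of Proposition 12.** Let $(z,q)$ solve $\dot z=-zq$, $\dot q=z-1$ with initial value $(3/2,0)$. The quantity $z-\log z+q^2/2$ is conserved. The solution is therefore periodic, say with period $2\pi/\omega$, and satisfies $1/2<z<2$ and $|q|<1$.

The function $z$ is even and analytic with mean $1$, so $z=1+\sum_{\nu\ge1}a_\nu\cos\nu\omega t$ with exponentially decaying coefficients. In terms of the Chebyshev polynomials $T_\nu$, put

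$$Z=1+\sum_\nu a_\nu T_\nu,\qquad Q=\sum_\nu\frac{a_\nu T_\nu'}{\nu^2\omega}.$$

Both series converge absolutely and uniformly on a complex neighbourhood of $[-1,1]$, and

$$z=Z(\cos\omega t),\qquad q=Q(\cos\omega t)\sin\omega t.$$

As $q$ is positive on $(0,\pi/\omega)$ with simple zeros at the ends, $Q>0$ on $[-1,1]$. Moreover $\omega Z'=ZQ$, so $Z'>0$ there.

Let $Z_m,Q_m$ be the same series without the terms in which $m$ divides $\nu$. As $m\to\infty$, the function $(\omega Z_m'/Q_m)\circ Z_m^{-1}$ converges to the identity, with all derivatives, on a fixed neighbourhood of $Z([-1,1])$. Join it to the identity with a fixed cutoff supported in $(1/2,2)$ and equal to $1$ near $Z([-1,1])$. For large $m$ this gives a function $\kappa$ within $\epsilon$ of the identity in $C^N$.

The non-constant pair $Z_m(\cos\omega t)$, $Q_m(\cos\omega t)\sin\omega t$ solves $\dot z=-\kappa(z)q$, $\dot q=z-1$. Let $(z_j,q_j)$, for $j=1,\dots,m$, be its translates in time by $2\pi j/(m\omega)$. All remaining harmonics cancel in the sum, so $\sum_jz_j=m$. With $U(x)=m\log x$ and $p_j=1+q_j$, which is positive for large $m$, we obtain the required solution. ∎

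## Appendix B

Here we prove Theorem 9 and Corollary 10. The limiting motion of one supplier and its links is now

$$\dot z_l=k'_lz_l(\bar p-p),\qquad\dot p=kp(G-Y),\qquad G=\sum_lz_l,\tag{B.1}$$

where $p$ is scalar and all parameters are positive. Call a solution *regular* if $z>0$, $p>0$, and $z$, $p$, $1/p$ are bounded on $\mathbb R$.

**Lemma 20.** *A non-constant regular solution of (B.1) extends holomorphically to a strip $S_\sigma$, with $0<\sigma<\infty$, on which $1/p$ is bounded and $p$ is unbounded.*

**Proof.** Let $\sigma>0$ be the supremum of the $y$ for which the solution has a bounded holomorphic extension to $S_y$. By (B.1), $p$ has no zeros in $S_\sigma$, and $z_l=z_l(0)e^{k'_l\theta}$ with $\theta=\int_0^t(\bar p-p)$.

Let $\kappa=\max_lk'_l$. The demands with gain $\kappa$ are positive multiples of one another. The others are bounded by $C(1+|z|^\gamma)$ for some $\gamma\in(0,1)$. The function $E=p/k+\sum_lz_l/k'_l$ satisfies

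$$\dot E=\bar pG-Yp.\tag{B.2}$$

Apply Lemma 18 to $h=(z,p)$, and suppose (ii) holds with limit $(Z,P)$. The components $Z_l$ with $k'_l<\kappa$ vanish, and the others are fixed multiples of $\Gamma=\sum_lZ_l$. Dividing the rescaled equations for $z_l$ by $N_\nu\delta_\nu$ and passing to the limit gives $\Gamma P=0$. From (B.2) we obtain

$$(P/k+\Gamma/\kappa)'=\delta(\bar p\Gamma-YP).$$

So one of $\Gamma,P$ vanishes identically, and the other is a multiple of $e^{\lambda\tau}$ with $\lambda$ real. Being bounded on a horizontal strip, it is constant. This contradicts (ii).

Hence (i) holds: $\sigma<\infty$ and $|(z,p)|\le C/d$, where $d=\sigma-|\operatorname{Im}t|$. Integrating (B.2) vertically from the real axis gives $E=O(1+\log(\sigma/d))$. Also $G-\kappa\sum_lz_l/k'_l=O(d^{-\gamma})$. Therefore $k(G-Y)=-\kappa p+O(d^{-\gamma})$, and

$$\frac{d}{dt}\Big(\frac1p\Big)=\kappa+O(d^{-\gamma})\,\frac1p.$$

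As $\gamma<1$, Grönwall's inequality on vertical lines shows that $1/p$ is bounded on $S_\sigma$. If $p$ were bounded there, the same inequality applied to (B.1) would bound $z$. The solution would then have a bounded extension to a wider strip, contrary to the definition of $\sigma$. ∎

**Lemma 21.** *Consider finitely many regular solutions of systems of the form (B.1), with prices $p_j$. If $\sum_j\omega_j\log p_j$ is constant for some weights $\omega_j>0$, then all the solutions are constant.*

**Proof.** Otherwise take the narrowest of the strips that Lemma 20 gives for the non-constant solutions. By analytic continuation, $\sum_j\omega_j\log|p_j|$ is constant on it. But every term is bounded below and one is unbounded above. ∎

**Proof of Theorem 9.** Fix a saddle point, which has $\bar p>0$ and $A\bar z=Y$. Replace the price terms in (A.1) by

$$\frac1{k_j}\int_{\bar p_j}^{p_j}\Big(1-\frac{\bar p_j}u\Big)\,du.$$

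The sublevel sets are compact subsets of $\mathcal D\cap\{p>0\}$, and (A.2) holds with $s=\eta=0$. On the $\omega$-limit set, which is invariant, we thus have $Hz=\bar x$ and $r^Tz=0$. After the zero demands are discarded, each supplier follows a regular solution of (B.1). Furthermore,

$$\frac d{dt}\sum_j\frac{\log p_j}{k_j}=\sum_lz_l-\sum_jY_j=\sum_lz_l-\sum_l\bar z_l=0.$$

By Lemma 21 every $\omega$-limit point is an equilibrium. It has $p=\bar p$, $Az=Y$ and $Hz=\bar x$, so it is a saddle point. Centring the Lyapunov function there gives convergence. ∎

**Proof of Corollary 10.** Let $(B^*,P^*)$ be the positive equilibrium. By [8, Theorem 5.1], the $\omega$-limit set of a positive solution either is this point or consists of non-constant positive entire solutions of

$$\dot B_i=B_i(P_i^*-P_i),\qquad\dot P_i=e_in_iP_i(B_i-B_i^*),$$

along which $\prod_iP_i^{a_i/(e_in_i)}$ is constant. Each pair $(B_i,P_i)$ is periodic or constant, and so is a regular solution of a system (B.1). Lemma 21 excludes the second case. ∎
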